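# Sharp Convergence Guarantees for LZ78-Based Sequence Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LZMidi music generator of Ding et al. rests on a convergence theorem: the LZ78 sequential probability assignment (SPA), trained on $m$ independent blocks of fixed length $n$, converges to the source in Kullback–Leibler divergence. We determine the rate and let $n$ grow. For alphabet size $A$, $n\ge2$ and all $m\ge A^n$, the worst-case expected divergence is of exact order $\bigl(A^n+A^{n-1}\log(m/A^{n-1})\bigr)/m$. The logarithm is caused by the return to the root, and removing that step at prediction time gives a minimax rate-optimal model. For stationary sources, ergodic or not, the trained model competes with finite-state predictors up to the factor $1+\log n/\log m$, and this factor is optimal. The per-symbol divergence therefore vanishes almost surely whenever $n=m^{o(1)}$. For Markov and hidden Markov sources with positive transitions, it vanishes uniformly in $n$.

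## I. Introduction

Compression-based generative models are cheap to train and to sample from. Ding et al. [1] demonstrated this for symbolic music, using the SPA that Sagan and Weissman [2] derive from Lempel–Ziv (LZ78) parsing [3]. Their main theorem says that, for a fixed block length $n$, the divergence between the source and the model tends to zero almost surely as the number $m$ of training blocks grows.

That theorem gives no rate, and its proof waits until every possible context has been seen many times. The experiments in [1] have $A=90$, $n=256$ and $m\approx5\times10^5$, so $m$ is far smaller than the number of possible contexts. In this regime a test sequence can leave the tree and restart at the root many times.

We analyze these restarts. For arbitrary sources they cost a logarithmic term, which we determine up to constants. For stationary sources they allow the model to handle blocks far longer than $\log_A m$. In both settings we prove matching upper and lower bounds.

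## II. Related Work

### A. LZ78 as a Probability Model

The probabilistic reading of LZ78 goes back to Langdon [4] and was used for prediction by Feder, Merhav and Gutman [5]. Sagan and Weissman [2] prove finite-state universality for a family of such SPAs. These guarantees concern the cumulative loss of a tree that keeps growing on the sequence being predicted. Here the tree is frozen and tested on fresh data. From this line of work we borrow the telescoping of probabilities along a phrase, and from [3] the comparison of phrase counts with finite-state machines.

The closest result is [1, Theorem III.1], and we know of no quantitative version. Its proof observes that each return to the root creates a node, so the tree counts are prefix counts up to a bounded error. Our Fact B.1 refines that observation. LZMidi is revisited in [6], and [7] studies copying in LZ78 music synthesis empirically. Digital search trees, in which each independent string contributes one phrase, are analyzed for Markov sources in [8].

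### B. Distribution Estimation in Relative Entropy

On $k$ points, the minimax expected divergence from $m\ge k$ samples has order $k/m$, and add-one smoothing attains it. Mourtada [9] reviews this and proves sharp tail bounds, one of which we use. Bondaschi and Gastpar [10] study our training and test protocol for additive smoothing on binary memoryless and first-order Markov sources. These estimators are symmetric in the samples, whereas the LZ78 tree depends on their order.

### C. Compression with Training Data

Ziv and Merhav [11] parse one sequence against an independent one. Their theorem for Markov sources is extended to decoupled sources in [12], and fixed-database coding is studied in [13]. Cross-parsing has access to every substring of the training data, while an LZ78 tree retains only its phrases. Shields [14] showed that matching between independent realizations can behave badly even for ergodic sources, which is a precedent for our Theorem IV.5.

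## III. Theoretical Background

Let $\mathcal X=\{0,\dots,A-1\}$ with $A\ge2$, and fix $\gamma>0$. Logarithms are natural unless a base is shown. The training blocks $X^{(1)},\dots,X^{(m)}$ are the first $n$ symbols of independent realizations of a process with law $P$.

Each block is parsed from the root of a shared tree. The next *phrase* is the shortest prefix of the unread text that is not yet in the tree. It is added to the tree, and parsing returns to the root. If the block ends first, its nonempty unread part is an *incomplete* phrase.

Let $T$ be the final tree and let $N(w)$ count the phrases, complete or not, that begin with $w$. For every word $z$, put

$$
S(z)=\sum_aN(za),\qquad q(a|z)=\frac{N(za)+\gamma}{S(z)+A\gamma},\qquad \widetilde Q(w)=\prod_{t=1}^{|w|}q(w_t|w^{t-1}).
$$

Note that $q(\cdot|z)$ is uniform when $z\notin T$.

A test word $y$ is parsed by the same rule, with the tree and counts frozen. If its phrases are $w_{(1)},\dots,w_{(K)}$, the LZ78-SPA assigns it probability

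$$
Q^m(y)=\prod_{k=1}^K\widetilde Q(w_{(k)}).
$$

Thus $\widetilde Q$ is the variant that never returns to the root at test time. Write

$$
D_{m,n}=D(P_{X^n}\|Q^m_{X^n}).
$$

The theorem of [1] states that $D_{m,n}\to0$ almost surely for fixed $n$. As in that theorem, sampling heuristics such as top-$K$, temperature and minimum context are not part of the model.

## IV. Main Results

### A. Arbitrary Sources

**Theorem IV.1 (Exact Worst-Case Rate of LZ78-SPA).** *Let $m\ge A^n$ and*

$$
\rho=\frac{A^n}{m}+\frac{A^{n-1}}{m}\log\frac{m}{A^{n-1}}.
$$

*There is a constant $C$, depending only on $\gamma$, such that:*

*(a) For every $P$, $\mathbb E D_{m,n}\le C\rho$. With probability at least $1-Cm^{-3}$,*

$$
D_{m,n}\le C\left(\rho+\frac{\log^4m}{m}\right).
$$

*(b) If $n\ge2$, then $\sup_P\mathbb E D_{m,n}\ge\rho/C$.*

*(c) For every $P$, $\mathbb E D(P_{X^n}\|\widetilde Q_{X^n})\le CA^n/m$, which is the minimax order.*

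*Proof Sketch.* At most $A^{n-j}$ training blocks first restart with $j$ symbols left. The counts are therefore close to prefix counts, which gives (c). The remaining loss falls on the part of a test block after its first restart. We show that the law of this part changes slowly during training, so the tree has already learned its likely values. For (b), we use rare blocks that end in a symbol the root considers very unlikely. The full proof is in Appendices B and C.

For fixed $A$ and $n\ge2$, the worst-case risk is thus $\Theta(\log m/m)$, and no fixed $\gamma$ attains the minimax rate $1/m$. The tail bound extends the convergence in [1] to its full range of block lengths.

**Corollary IV.2.** *For every process $P$ and every sequence $\omega_m\to\infty$,*

$$
\max_{n:\,A^n\le m/\omega_m}D_{m,n}\xrightarrow{\text{a.s.}}0.
$$

*If $\omega_m$ is constant, this fails for the uniform i.i.d. source, even in probability.*

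### B. Stationary Sources

An $s$-state SPA $M$ predicts from a state that takes $s$ values and is updated deterministically from the previous state and symbol. For a fresh block $Y\sim P_{X^n}$, define

$$
\lambda_{n,s}=\min_M\frac1n\mathbb E_Y\log\frac1{M(Y)},\qquad
\mathcal L_{m,n}=\frac1n\mathbb E_Y\log\frac1{Q^m(Y)}=\frac{H(X^n)+D_{m,n}}n.
$$

Here $\mathbb E_Y$ averages over $Y$ only, and $\lambda_{n,s}\le\log A$. Writing $P(w)=\Pr(X^{|w|}=w)$, we sometimes assume that, for some $\kappa\in(0,1]$,

$$
P(vw)\ge\kappa P(v)P(w)\quad\text{for all words }v,w. \tag{1}
$$

This holds for stationary Markov chains of any order with positive transitions. It also holds for stationary hidden Markov sources whose finite hidden chain has positive transitions.

**Theorem IV.3 (Universality of the Frozen Tree).** *There are $C$ and $m_0$, depending only on $A$ and $\gamma$, and in (b) also on $\kappa$, with the following property. Let $P$ be stationary, $m\ge m_0$, $n\ge\frac12\log_Am$ and $s\le\sqrt m$.*

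*(a) With probability at least $1-e^{-\sqrt m}$,*

$$
\mathcal L_{m,n}\le\left(1+\frac{\log n}{\log m}\right)\left(\lambda_{n,s}+C\,\frac{\log s+\log\log m}{\log m}\right).
$$

*(b) Under (1), with probability at least $1-e^{-(mn)^{1/4}}$,*

$$
\mathcal L_{m,n}\le\lambda_{n,s}+C\,\frac{\log s+\log\log(mn)}{\log(mn)}.
$$

*Proof Sketch.* Give each word a target count proportional to its probability under the best $s$-state SPA. A phrase that starts on a word below its target reduces the total deficit, so such words become rare. Stationarity makes them rare at every test position. Each test phrase then costs the tree at most about $\log(mn)$, while most phrases cost the competitor at least about $\log m$. The full proof is in Appendix D.

**Corollary IV.4.** *Let $P$ be stationary with entropy rate $H$. Almost surely, for every $\alpha>0$,*

$$
\limsup_{m\to\infty}\ \max_{n\le m^\alpha}\frac{D_{m,n}}n\le\alpha H.
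$$

*In particular, $D_{m,n_m}/n_m\to0$ whenever $n_m=m^{o(1)}$. Under (1), $\sup_{n\ge1}D_{m,n}/n\to0$ almost surely. For a Markov chain of finite order with positive transitions, this supremum is almost surely $O(\log\log m/\log m)$.*

**Theorem IV.5 (Optimality of the Factor).**

*(a) There are stationary sources $P_m$ such that, for any $\alpha>0$ and any $n=n_m\ge m^\alpha$, with probability tending to one,*

$$
\frac{D_{m,n}}n\ge(1-o(1))\left(1+\frac{\log n}{\log m}\right)\log A.
$$

*(b) If $\limsup_m\log n_m/\log m=\infty$, there is a single stationary source for which $D_{m,n_m}/n_m\to\infty$ in probability along a subsequence.*

*Proof Sketch.* Most blocks repeat a random key that is slightly too long to have been seen before. A small fraction of the blocks supplies nearly $mn$ unrelated phrases. A test block then leaves the tree about every $\log_Am$ symbols and pays about $\log(mn)$ each time. The full proof is in Appendix E.

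**Remark IV.6.** Since $\lambda_{n,s}\le\log A$, part (a) shows that the factor in Theorem IV.3(a) is attained. For fixed $s$, the frozen tree asymptotically does as well as $s$-state SPAs, uniformly over stationary sources, if and only if $\log n=o(\log m)$.

## V. Conclusion

We determined the worst-case rate of the LZ78-SPA for all $m\ge A^n$, and its competitive ratio against finite-state predictors on stationary sources. The constants are not optimized, so the bounds are not numerical guarantees for a particular dataset.

Two questions remain open. For a fixed stationary source of positive entropy and $n=m^\alpha$, we do not know whether the bound $\alpha H$ can be replaced by zero. Also, the source in Theorem IV.5(b) is not ergodic, and we have not constructed an ergodic one.

## References

[1] C. Ding, A. Gorle, S. Bhattacharya, D. Hasteer, N. Sagan and T. Weissman. LZMidi: Compression-based symbolic music generation. ISIT, 2025. arXiv:2503.17654.

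[2] N. Sagan and T. Weissman. A family of LZ78-based universal sequential probability assignments. arXiv:2410.06589.

[3] J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Trans. Inf. Theory* 24, 1978.

[4] G. Langdon. A note on the Ziv–Lempel model for compressing individual sequences. *IEEE Trans. Inf. Theory* 29, 1983.

[5] M. Feder, N. Merhav and M. Gutman. Universal prediction of individual sequences. *IEEE Trans. Inf. Theory* 38, 1992.

[6] C. Ding, A. Gorle, J. Jeong, N. Sagan and T. Weissman. Information-computation trade-offs in non-linear transforms. arXiv:2506.15948.

[7] N. Mishan and R. Zamir. Copying versus randomization in Lempel-Ziv music synthesis. arXiv:2609.11353.

[8] P. Jacquet, W. Szpankowski and J. Tang. Average profile of the Lempel–Ziv parsing scheme for a Markovian source. *Algorithmica* 31, 2001.

[9] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787.

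[10] M. Bondaschi and M. Gastpar. Batch universal prediction via conditional additive smoothing. arXiv:2610.41859.

[11] J. Ziv and N. Merhav. A measure of relative entropy between individual sequences with application to universal classification. *IEEE Trans. Inf. Theory* 39, 1993.

[12] N. Barnfield, R. Grondin, G. Pozzoli and R. Raquépas. On the Ziv–Merhav theorem beyond Markovianity. arXiv:2310.01367.

[13] Y. Hershkovits and J. Ziv. On fixed-database universal data compression with limited memory. *IEEE Trans. Inf. Theory* 43, 1997.

[14] P. Shields. Waiting times: positive and negative results on the Wyner–Ziv problem. *J. Theoret. Probab.* 6, 1993.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

## Appendix

### A. Preliminaries and Notation

We write $f\lesssim g$ for $f\le Cg$. In the proof of Theorem IV.1, constants depend only on $\gamma$. Elsewhere they may also depend on $A$ and $\kappa$.

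Let $T_i$ be the tree after $i$ blocks, and let $c=N(\varnothing)=S(\varnothing)$ be the number of training phrases. A nonempty word $z$ lies in $T$ exactly when $N(z)\ge1$. In that case

$$
N(z)-S(z)=1+I(z), \tag{2}
$$

where $I(z)$ counts the incomplete phrases equal to $z$. We have $\sum_zI(z)\le m$.

*Concentration.* Let $\xi_1,\dots,\xi_k\in[0,1]$ be adapted, with conditional means $p_i$ given the past. By convexity, the conditional means of $e^{-\xi_i}$ and $e^{\xi_i}$ are at most $e^{-p_i/2}$ and $e^{2p_i}$. Hence

$$
\mathbb Ee^{\sum p_i/2-\sum\xi_i}\le1,\qquad \mathbb Ee^{\sum\xi_i-2\sum p_i}\le1. \tag{3}
$$

Each of the following therefore fails with probability at most $e^{-x}$:

$$
\sum p_i\le2\sum\xi_i+2x,\qquad \sum\xi_i\le2\sum p_i+x. \tag{4}
$$

*Unnormalized divergence.* For $u\ge0$ and $v>0$, let $\psi(u,v)=u\log(u/v)-u+v\ge0$. Maximizing over $\theta$ shows that

$$
u\theta\le\psi(u,v)+v(e^\theta-1)\quad\text{for all real }\theta. \tag{5}
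$$

For $v'>0$ and $f\ge0$,

$$
\psi(u,v'+f)\le\psi(u,v')+f\le2\psi(u,v)+\frac{(v-v')^2}{v'}+f. \tag{6}
$$

For the second inequality, write $\psi(u,v')=\psi(u,v)+u\log(v/v')+v'-v$ and apply (5) with $\theta=\log(v/v')$.

### B. Proof of the Upper Bounds in Theorem IV.1

Put $B=A^{n-1}$ and $\beta=B/m$. Sums over $w$ range over nonempty words of length at most $n$.

For $y\in\mathcal X^n$, the *remainder* $U_i(y)$ is what follows the first phrase of $y$ with respect to $T_i$. Its length is

$$
|U_i(y)|=\#\{1\le t<n:y^t\notin T_i\},
$$

which is nonincreasing in $i$. Let $R_i=U_{i-1}(X^{(i)})$.

Let $\mathcal C(w)$ count the blocks that begin with $w$. Among them, let $d(w)$ count those whose first phrase is shorter than $w$. Let $f(w)$ count the phrases that begin with $w$ and are not first in their block. Then

$$
N(w)=\mathcal C(w)-d(w)+f(w).
$$

**Fact B.1.** *For any number of training blocks and any $j\ge1$, at most $A^{n-j}$ blocks have $|R_i|=j$. Moreover,*

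$$
\sum_wf(w)\le4B,\qquad \sum_{w\notin T}\mathcal C(w)^2\le\sum_wd(w)^2\le24B.
$$

*Proof.* A block with $|R_i|=j$ creates a node at depth $n-j$, which proves the first claim. Consequently $\sum_i|R_i|\le B\sum_jj2^{1-j}=4B$, and likewise $\sum_i|R_i|^2\le12B$. Also $\sum_wf(w)=\sum_i|R_i|$.

The blocks counted by $d(w)$ create distinct proper prefixes of $w$. Their remainder lengths are therefore distinct positive integers, whose sum is at least $d(w)^2/2$. Block $i$ is counted for $|R_i|$ words $w$, so $\sum_wd(w)^2\le2\sum_i|R_i|^2$. Finally, $w\notin T$ implies $\mathcal C(w)=d(w)$. ∎

Since $m\ge A^n$, we get $c\le m+4B\le3m$. Every value of $q$ is thus at least $\gamma/((3+\gamma)m)$.

Define $\Psi_t=\sum_{|w|=t}\psi(mP(w),\mathcal C(w)+1)$.

**Fact B.2.** *We have $\mathbb E\Psi_t\le A^t$. With probability at least $1-Cm^{-3}$, $\Psi_t\lesssim A^t+\log^2m$ for all $t\le n$.*

*Proof.* Let $u=mP(w)$. A binomial count satisfies $\mathbb E[u/(\mathcal C(w)+1)]\le1$. By Jensen's inequality,

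$$
\mathbb E\psi(u,\mathcal C(w)+1)=u\,\mathbb E\log\frac{u}{\mathcal C(w)+1}+1\le1.
$$

For the tail we use [9, Theorem 1]. It states that, for $m\ge12$ i.i.d. samples from any law $p$ on $k\ge2$ points and any $\delta\in(e^{-m/6},e^{-2})$, the add-one estimator $\hat p$ satisfies

$$
mD(p\|\hat p)\le110000\bigl(k+\log(1/\delta)\log\log(1/\delta)\bigr)
$$

with probability at least $1-4\delta$. For $p=P_{X^t}$,

$$
\Psi_t=mD(p\|\hat p)+\psi(m,m+A^t)\le mD(p\|\hat p)+A^t.
$$

Take $\delta=m^{-4}$ and a union bound over $t$. Bounded $m$ is covered by the choice of $C$. ∎

#### The model without restarts

For each $z$ with $|z|<n$ and $P(z)>0$,

$$
\sum_a\psi(mP(za),N(za)+\gamma)=mP(z)D\bigl(P(\cdot|z)\|q(\cdot|z)\bigr)+\psi(mP(z),S(z)+A\gamma).
$$

Drop the last term, sum over $z$ and use the chain rule. Then apply (6) with $v=\mathcal C(w)+1$ and $v'=\mathcal C(w)-d(w)+\gamma\ge\gamma$. By Fact B.1,

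$$
mD(P_{X^n}\|\widetilde Q_{X^n})\le2\sum_{t\le n}\Psi_t+\sum_w\left(\frac{(d(w)+1-\gamma)^2}{\gamma}+f(w)\right)\lesssim A^n+\sum_{t\le n}\Psi_t. \tag{7}
$$

Taking expectations proves the bound in (c).

#### The cost of restarts

Let $U=U_m(Y)$. Since $Q^m(Y)\ge\widetilde Q(Y)Q^m(U)$,

$$
D_{m,n}\le D(P_{X^n}\|\widetilde Q_{X^n})+\Phi,\qquad \Phi=\mathbb E_Y\log\frac1{Q^m(U)}. \tag{8}
$$

The lower bound on $q$, then (5) with $\theta=1$ and Fact B.1, give

$$
\Phi\lesssim\log m\sum_{w\notin T,\ |w|<n}P(w)\lesssim\frac{\log m}{m}\Bigl(B+\sum_{t<n}\Psi_t\Bigr). \tag{9}
$$

If $B\le\sqrt m$ or $m$ is bounded, then $\log m\lesssim\log(m/B)$. In that case (a) follows from (7)–(9), Fact B.2 and $n\le\log_2m$.

The next fact covers the remaining case. It also gives the bound in expectation, because $\Phi\lesssim\log^2m$ always.

**Fact B.3.** *If $B>\sqrt m$ and $m$ is sufficiently large, then $\Phi\lesssim\beta\log(m/B)$ with probability at least $1-3m^{-3}$.*

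*Proof.* Let $x=6\log m$ and $h=\lceil m/2\rceil$. Let $\mathcal C_h$ denote prefix counts in the first $h$ blocks. For nonempty $u$, put

$$
r_i(u)=\Pr\nolimits_Y(U_i(Y)=u),\qquad G(u)=\#\{i\le m:R_i=u\}.
$$

*Step 1: three events.* Each of the following holds with probability at least $1-m^{-3}$.

- **(E1)** For all $1\le t<n$ and all integers $0\le\theta\le m$,
$$
Z_{t,\theta}:=\sum_{|w|=t}\bigl(hP(w)-2\mathcal C_h(w)-\theta\bigr)_+\le2A^te^{-\theta/2}+2x.
$$
- **(E2)** For all $1\le k\le m-h$,
$$
\sum_{i=m-k+1}^m|U_h(X^{(i)})|\le2k\,\mathbb E_Y|U_h(Y)|+nx.
$$
- **(E3)** For all $u$ with $1\le|u|<n$,
$$
\sum_{i=1}^mr_{i-1}(u)\le2G(u)+2x.
$$

For (E1), $Z_{t,\theta}$ is the maximum over $V\subseteq\mathcal X^t$ of $\sum_{w\in V}(hP(w)-2\mathcal C_h(w)-\theta)$. By (3),

$$
\mathbb Ee^{Z_{t,\theta}/2}\le\sum_Ve^{-\theta|V|/2}\le\exp(A^te^{-\theta/2}).
$$

Markov's inequality and a union bound give the claim. Events (E2) and (E3) follow from (4) and union bounds over at most $m$ cases each. For (E2), condition on the first $h$ blocks and divide the lengths by $n$. From now on assume all three events.

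*Step 2: mass outside the tree.* By Fact B.1, at most $2A^{n-j}$ of the first $h$ blocks have their prefix of length $n-j$ outside $T_h$. So (E1) with $\theta=0$ yields

$$
\Pr\nolimits_Y(|U|\ge j)\lesssim\frac{A^{n-j}+x}{m},\qquad1\le j<n. \tag{10}
$$

Now let $V$ be any set of words of length less than $n$ outside $T_h$. By (E1), Cauchy–Schwarz and Fact B.1,

$$
h\sum_{w\in V}P(w)\le4Be^{-\theta/2}+2nx+\theta|V|+2\sqrt{24B|V|}.
$$

For $\eta\in[B^{-1/2},1]$, take $\theta=\lceil\log(1/\eta)\rceil$. Since $nx\lesssim\sqrt B$,

$$
|V|\lesssim\eta B\quad\Longrightarrow\quad\sum_{w\in V}P(w)\lesssim\beta\sqrt\eta. \tag{11}
$$

The case $\eta=1$ shows that $\mathbb E_Y|U_h(Y)|\lesssim\beta$.

*Step 3: the law of the remainder changes slowly.* Let $\eta\in[B^{-1/2},1/3]$ and $k=\lceil\eta m\rceil$. Let $V$ consist of the words of length less than $n$ in $T_m\setminus T_{m-k}$. A block $i>m-k$ adds at most $2|R_i|\le2|U_h(X^{(i)})|$ such words. Thus (E2) gives $|V|\lesssim k\beta+nx\lesssim\eta B$.

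If $Y$ has no prefix in $V$, then $U_i(Y)=U$ for all $m-k\le i\le m$. By (11) and (E3), every $\mathcal U\subseteq\mathcal X^j$ with $1\le j<n$ satisfies

$$
r_m(\mathcal U)\le\frac1k\sum_{i=m-k+1}^mr_{i-1}(\mathcal U)+C\beta\sqrt\eta
\le\frac2k\sum_{u\in\mathcal U}(G(u)+x)+C\beta\sqrt\eta. \tag{12}
$$

Put $W(u)=\bigl(\log\frac{B}{G(u)+1}\bigr)_+\le\log B$. For $0\le\sigma\le\log B$, the condition $W(u)>\sigma$ implies $G(u)+x\lesssim Be^{-\sigma/2}$. Taking $\eta=e^{-\sigma/3}/3$ in (12) gives

$$
\Pr\nolimits_Y(|U|=j,\ W(U)>\sigma)\lesssim\beta A^je^{-\sigma/6}.
$$

Integrating over $\sigma\ge12j\log A$,

$$
\mathbb E_Y\bigl[(W(U)-12j\log A)_+\,;\ |U|=j\bigr]\lesssim\beta A^{-j}. \tag{13}
$$

*Step 4: frequent remainders are cheap.* Let $|u|=j$. In a block with $R_i=u$, the second phrase is a prefix of $u$. It can be a proper prefix at most $j-1$ times, because it then creates a node. Hence $N(u)\ge G(u)-j+1$.

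If $G(u)\ge2j$, then $u\in T$ and every factor of $Q^m(u)$ is at least $N(u)/(c+A\gamma)\gtrsim(G(u)+1)/m$. If $G(u)<2j$, every factor is $\gtrsim1/m\ge(G(u)+1)/(2jm)$. In both cases, using $m/B\ge A$,

$$
\log\frac1{Q^m(u)}\le j\log\frac{Cjm}{G(u)+1}\lesssim j^2\log\frac mB+j\,(W(u)-12j\log A)_+.
$$

Average this over $U$ using (10) and (13). Since $n^3x\lesssim B$, we obtain $\Phi\lesssim\beta\log(m/B)$. ∎

### C. Proof of the Lower Bounds in Theorem IV.1 and of Corollary IV.2

#### The classical term

We recall the standard argument. Choose $k=\lfloor A^n/2\rfloor$ disjoint pairs of words. Give each pair the masses $(1\pm\delta)/(2k)$, in either order, where $\delta=\frac14\sqrt{k/m}$. Reversing one pair changes the law of the sample by divergence at most $3m\delta^2/k=3/16$.

Assouad's lemma [15, Section 2.7] then gives a worst-case expected $\ell_1$ error $\gtrsim\delta$ for every estimator. By the inequalities of Pinsker and Jensen, every estimator $\widehat P$ satisfies

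$$
\sup_P\mathbb ED(P_{X^n}\|\widehat P)\gtrsim A^n/m. \tag{14}
$$

This completes (c).

#### The logarithmic term

Let $n\ge2$, so that $B\ge(n-1)A\ge2$. Put $\epsilon=B/(16m)$. A block equals $0^n$ with probability $1-\epsilon$. Otherwise it equals $z1$, with $z$ uniform on $\mathcal X^{n-1}$.

Let $J$ count the training blocks of the second kind. By Markov's inequality, $J\le B/8$ with probability at least $1/2$. We work on this event.

At depth $n-1$, the zero blocks create at most one node in total, and each other block creates at most two. At least $B-1-B/4\ge B/4$ words of that length are therefore outside $T$. Hence

$$
\Pr\nolimits_Y(U\ne\varnothing)\ge\epsilon/4.
$$

For $t\le n$ we have $N(0^t)\ge m-J-(n-1)\ge m/2$. In particular $0^n\in T$, so every nonempty test remainder ends in $1$. At most $J+4B$ training phrases contain a nonzero symbol. For $1\le j<n$, it follows that

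$$
1-Q^m(0^j)\le\frac2m\sum_{t=0}^{j-1}\Bigl(\sum_{a\ne0}N(0^ta)+A\gamma\Bigr)\le\frac{C_1B}m,\qquad C_1=9+2\gamma.
$$

Condition on a first test phrase of length $n-j<n$. The true law of the remainder gives no mass to $0^j$, while the model gives mass at most $C_1B/m$ to all other words together. The conditional divergence is thus at least $\log(m/(C_1B))$. By the chain rule,

$$
\mathbb ED_{m,n}\ge\frac{B}{128m}\left(\log\frac{m}{C_1B}\right)_+.
$$

Together with (14), this proves (b). ∎

#### Proof of Corollary IV.2

With $v=m/A^n$, we have $\rho\le(2+\log v)/v$. There are at most $\log_2m$ admissible values of $n$. Theorem IV.1(a) and the Borel–Cantelli lemma prove the convergence.

For the converse, let $P$ be uniform i.i.d. and $\omega_m=\omega$. Fix a large $v_0\ge\omega$, and choose $n$ so that $v\in[v_0,Av_0)$. For $z\in\mathcal X^{n-1}$, the counts $\mathcal C(za)$ are asymptotically independent Poisson variables of mean $v$. By the central limit theorem, for large $v_0$ and $m$ the event

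$$
|\mathcal C(z0)-\mathcal C(z1)|\ge\sqrt v,\qquad\mathcal C(z)\le2Av
$$

has probability at least $1/3$. So with probability at least $1/5$, it holds for at least $B/6$ words $z$.

By Fact B.1, at most $96B/v\le B/12$ of these words have $\max\{d(z0),d(z1)\}>\sqrt v/2$. Also, $f$ vanishes at depth $n$. Each of the remaining words therefore has $|N(z0)-N(z1)|\ge\sqrt v/2$, lies in $T$, and satisfies

$$
|q(0|z)-q(1|z)|\ge\frac{\sqrt v}{2A(2v+\gamma)}.
$$

These words have total probability at least $1/12$. Pinsker's inequality and the chain rule then bound $D_{m,n}$ below by a positive constant independent of $m$. ∎

### D. Proof of Theorem IV.3 and Corollary IV.4

**Fact D.1.** *If every proper prefix of $w$ lies in $T$, then*

$$
\log\frac1{\widetilde Q(w)}\le\log\frac{c+A\gamma}{N(w)+\gamma}+A\gamma(1+\log|w|).
$$

*Proof.* Rearranging the product gives

$$
\frac1{\widetilde Q(w)}=\frac{c+A\gamma}{N(w)+\gamma}\prod_{t=1}^{|w|-1}\frac{S(w^t)+A\gamma}{N(w^t)+\gamma}.
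$$

The factor with index $t$ is at most $1+A\gamma/N(w^t)$. By (2), these counts are distinct positive integers, so their reciprocals sum to at most $1+\log|w|$. ∎

Fix an optimal $s$-state SPA $M$, and write $M_\sigma$ for $M$ started in state $\sigma$. Put $\Lambda=\log(mn)$. For an integer $b\in[m,mn]$, let $L=\log b$ and define the targets

$$
\tau_b(w)=\Bigl\lfloor\frac{b}{sL^4}\sum_\sigma M_\sigma(w)\Bigr\rfloor,\qquad1\le|w|\le\min(n,L^2).
$$

They do not increase when $w$ is extended, and they sum to at most $b/L^2$. A word in this range is *deficient* if its current count is below its target. Let $\pi_b$ be the probability that a fresh realization begins with a word that is deficient at the end of training.

Call the start of a training phrase *eligible* if it is the start of a block. In part (b), also call it eligible if at least $\Lambda^2$ symbols of the block are unread.

**Fact D.2.** *Let $b$ be the number of eligible starts. With the probability stated in Theorem IV.3, $\pi_b\lesssim L^{-2}$. In part (a), $b=m$. In part (b), $c\le(1+\Lambda^2)b$ and $b\ge(mn)^{1/3}$.*

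*Proof.* First fix a deterministic $b$, and let training continue indefinitely. At the $k$th eligible start, let $\pi^{(k)}$ be the probability that a fresh realization begins with a currently deficient word. Let $\xi_k$ indicate that the phrase starting there increments the count of a deficient word. Each such phrase reduces the total deficit, so $\sum_k\xi_k\le b/L^2$.

Suppose the unread text begins with a deficient word, and let $w$ be the shortest one. Every nonempty proper prefix of $w$ has count at least $\tau_b(w)\ge1$, and so lies in the tree. The phrase therefore begins with $w$, and $\xi_k=1$.

At the start of a block, this situation has conditional probability $\pi^{(k)}$. At any other eligible start, it has conditional probability at least $\kappa\pi^{(k)}$, by (1) summed over the minimal deficient words. Set $\kappa=1$ in part (a). By (4), with probability at least $1-e^{-b/L^2}$,

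$$
\kappa\sum_{k\le b}\pi^{(k)}\le4b/L^2.
$$

Counts only increase. If the first $m$ blocks contain exactly $b$ eligible starts, then $\pi_b\le\pi^{(k)}$ for all $k\le b$, and so $\pi_b\le4/(\kappa L^2)$. This settles part (a).

In part (b), each block has at most $\Lambda^2$ ineligible starts, so $c\le b+m\Lambda^2\le(1+\Lambda^2)b$. No phrase is longer than $c$, because each of its nonempty prefixes was created by a different phrase. Thus $c\ge\sqrt{mn}$, and $b\ge(mn)^{1/3}$ for large $m$. A union bound over the possible values of $b$ gives failure probability at most

$$
mn\,e^{-(mn)^{1/3}/\Lambda^2}\le e^{-(mn)^{1/4}}.\qquad∎
$$

#### Proof of Theorem IV.3

Work on the event of Fact D.2. Put $\lambda=\lambda_{n,s}$ and $\epsilon=(\log s+\log L)/L$. For large $m$ we have $1/L\le\epsilon\le1$. The assumption on $n$ gives $L\le\Lambda\lesssim n$.

Parse $Y$ into $w_{(1)},\dots,w_{(K)}$. Let $g_k$ be the log loss that $M$, run on all of $Y$, incurs on the $k$th phrase. Then $\mathbb E_Y\sum_kg_k=n\lambda$.

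Call a phrase *bad* if it is deficient or longer than $L^2$, and *good* otherwise. Let $K'$ count the bad phrases. By stationarity, a deficient word begins at any given position of $Y$ with probability at most $\pi_b$. Hence

$$
\mathbb E_YK'\le n\pi_b+n/L^2\lesssim n/L^2.
$$

A good phrase meets its target, so

$$
N(w_{(k)})+1\ge\frac{b\,e^{-g_k}}{sL^4}. \tag{15}
$$

A complete test phrase has count zero. If it is also good, (15) gives $g_k\ge L-\log s-4\log L$. Since $s\le\sqrt b$, this quantity is at least $L/3$ for large $m$, and so its reciprocal is at most $(1+12\epsilon)/L$. Only the last phrase can be incomplete. Therefore

$$
\mathbb E_YK\le1+\frac{n(\lambda+C\epsilon)}L. \tag{16}
$$

Apply Fact D.1 to every phrase, using (15) for good phrases and $N\ge0$ for bad ones. With $\log|w|\le\log L+|w|/L$, this gives

$$
\log\frac1{Q^m(Y)}\le\sum_kg_k+K\left(\log\frac cb+C\epsilon L\right)+K'L+\frac{Cn}L.
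$$

Take $\mathbb E_Y$ and use (16). The additive $1$ in (16) contributes $O(\epsilon n)$, because $\epsilon L\lesssim\epsilon n$ and

$$
\log(c/b)\le\log n\le\log L+n/L\lesssim\epsilon n.
$$

We conclude that

$$
\mathcal L_{m,n}\le\left(1+\frac{\log(c/b)}L\right)(\lambda+C\epsilon).
$$

In part (a), $L=\log m$ and $c/b\le n$. In part (b), $\Lambda/3\le L\le\Lambda$ and $c/b\le1+\Lambda^2$. Both bounds follow. ∎

#### Proof of Corollary IV.4

By Theorem IV.1(a) and Borel–Cantelli, almost surely $D_{m,n}=O(m^{-1/2}\log m)$ uniformly over $n<\frac12\log_Am$.

For larger $n$, let $H_k=H(X_{k+1}|X^k)$, which decreases to $H$. The SPA that uses the true conditional law given the last $k$ symbols, or given the whole past if that is shorter, has $s\le2A^k$ states. It shows that

$$
\lambda_{n,s}-\frac{H(X^n)}n\le H_k-H,\qquad\lambda_{n,s}\le H_k+\frac{k\log A}n.
$$

The failure probabilities in Theorem IV.3(a) are summable over $m$ and $n\le m^\alpha$. The limit superior in the corollary is therefore almost surely at most $H_k-H+\alpha H_k$. Let $k\to\infty$. Applying this to all rational $\alpha$ gives the statement for all $\alpha$ at once.

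Under (1), the failure probabilities in Theorem IV.3(b) are summable over all $m$ and $n$. Thus, almost surely, for each $k$,

$$
\sup_n\frac{D_{m,n}}n\le H_k-H+O\left(\frac{\log\log m}{\log m}\right).
$$

Let $m\to\infty$ and then $k\to\infty$. For a Markov chain of order $k$, $H_k=H$, which gives the rate. ∎

### E. Proof of Theorem IV.5

We use two kinds of stationary source. The source $\Pi_p$ repeats a key drawn uniformly from $\mathcal X^p$. The source $P_\star$ chooses a parity uniformly, places independent fair bits at the positions of that parity, and places zeros elsewhere. In this section,

$$
L=\log m,\qquad\Lambda=\log(mn),\qquad p=p(m)=\lceil\log_A(mL^4)\rceil.
$$

**Fact E.1.** *For any training data,*

$$
\zeta:=\sum_{v\in\mathcal X^p\setminus T}\widetilde Q(v)\le\frac{m+(1+2\gamma)A^p}c.
$$

*Proof.* Let $\Delta(z)=(\widetilde Q(z)-N(z)/c)_+$, so that $\Delta(\varnothing)=0$. Since $S(z)q(a|z)\le N(za)+\gamma$,

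$$
\Delta(za)\le\frac\gamma c+q(a|z)\left(\Delta(z)+\frac{N(z)-S(z)}c\right).
$$

Sum over $a$ and over the words $z$ of each length less than $p$. By (2), $\sum_{|z|<p}(N(z)-S(z))\le m+A^p$. Thus $\sum_{|v|=p}\Delta(v)$ is at most the claimed bound. Outside $T$, $\Delta$ equals $\widetilde Q$. ∎

**Fact E.2.** *Fix $\alpha>0$ and let $n\ge m^\alpha$. Suppose the training blocks are independent, each is drawn from $P_\star$ or from some $\Pi_{p'}$ with $p'\le p$, and at least $m/(2L)$ are drawn from $P_\star$. Then, with probability at least $1-1/m$,*

$$
\frac1n\mathbb E_{Y\sim\Pi_p}\log\frac1{Q^m(Y)}\ge(1-o(1))\left(1+\frac{\log n}L\right)\log A,
$$

*where $o(1)$ tends to zero as $m\to\infty$, uniformly over these choices.*

*Proof.* *Step 1: there are many phrases.* Let $\ell=2\lceil3\log_2(mn)\rceil$. Given its parity, a window of length $\ell$ in a $P_\star$ block contains $\ell/2$ fresh fair bits. It therefore equals a given window that starts earlier in the corpus with probability at most $(mn)^{-3}$, even if the two overlap.

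With probability at least $1-1/(mn)$, no such match occurs. Every phrase in a $P_\star$ block then has length at most $\ell$, so $c\gtrsim mn/(L\Lambda)$. By Fact E.1,

$$
\zeta\lesssim L^5\Lambda/n.
$$

Fix training data with this property.

*Step 2: the test key is new.* The training blocks contain at most $mp+2^{\lceil p/2\rceil+1}\lesssim mL$ distinct words of length $p$. This is an $O(L^{-3})$ fraction of $\mathcal X^p$. With probability $1-O(L^{-2})$, none of the $p$ cyclic shifts of the test key lies in $T$.

*Step 3: every complete phrase is expensive.* For $v\in\mathcal X^p\setminus T$, let $w(v)$ be its shortest prefix outside $T$. Since $q$ is uniform outside $T$,

$$
A^{|w(v)|}\widetilde Q(w(v))=A^p\widetilde Q(v).
$$

For uniform $v$, the variable $A^p\widetilde Q(v)\mathbf 1\{v\notin T\}$ has mean $\zeta$. By Markov's inequality, a union bound and Step 2, with probability $1-O(1/L)$ every shift $v$ of the key lies outside $T$ and satisfies

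$$
\widetilde Q(w(v))\le L^2\zeta\,A^{-|w(v)|}.
$$

For such a key, every complete test phrase is one of the words $w(v)$. These phrases have length at most $p$ and cover at least $n-p$ symbols. As $L^2\zeta<1$ for large $m$,

$$
\log\frac1{Q^m(Y)}\ge(n-p)\left(\log A+\frac1p\log\frac1{L^2\zeta}\right).
$$

Finally, $p=(1+o(1))L/\log A=o(n)$ and $\log(1/(L^2\zeta))\ge(1-o(1))\log n$. The loss on all other keys is nonnegative. ∎

#### Proof of (a)

Take $P_m=(1-1/L)\Pi_p+(1/L)P_\star$. With probability tending to one, at least $m/(2L)$ blocks come from $P_\star$. Apply Fact E.2 conditionally on the component of each block. Since $\Pi_p$ has weight $1-o(1)$, the same lower bound holds for $\mathcal L_{m,n}$. It also holds for $D_{m,n}/n$, because

$$
H(X^n)\le\log2+p\log A+(n\log2)/L=o(n).
$$

#### Proof of (b)

Set $\nu_1=1/4$. Given $\nu_k$, choose $m_k\ge3$, larger than all earlier choices, such that

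$$
\nu_k\,\frac{\log n_{m_k}}{\log m_k}\ge k.
$$

Then set $\nu_{k+1}=\min(\nu_k/2,\,m_k^{-2})$. The source

$$
P=\sum_k\nu_k\Pi_{p(m_k)}+\Bigl(1-\sum_k\nu_k\Bigr)P_\star
$$

is stationary and gives $P_\star$ weight at least $1/2$.

At $m=m_k$, the probability that some training block comes from a component of index greater than $k$ is at most $2/m_k$. Thus the hypotheses of Fact E.2, with $\alpha=1$, hold with probability tending to one. The $k$th component alone then contributes at least $(1-o(1))k\log A$ to $\mathcal L_{m,n_m}$. Since $D_{m,n}/n\ge\mathcal L_{m,n}-\log A$, the claim follows. ∎
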